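# The Limits of Stable Value Function Approximation in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when least-squares value function approximation in a zero-sum Markov game is stable for every choice of basis functions. Such guarantees are known for uncontrolled chains and for stopping problems, including the opt-out game. For approximation over the whole state space, we show that stability is equivalent to a conservation law, which two opposed players can satisfy but a single controller cannot. We then study games in which the players switch among $m$ modes while moving along an uncontrolled chain, and each mode has its own weights. We give an exact convergence criterion for these games. When waiting is allowed, stability at all discount factors holds if and only if, within each communicating class of modes, the players control only the speed of a reversible chain. For unrestricted switching we compute the critical discount factor, which is $4\sqrt3-6\approx0.928$ for three modes and $2/(1+\sqrt{m/2})$ for even $m$.

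## 1 Introduction

Large Markov games are usually attacked by fitting a linear combination of basis functions to the results of dynamic programming steps. Without control, this procedure converges for any basis functions and has an *a priori* error bound (Tsitsiklis & Van Roy, 1997). With control it can diverge (Baird, 1995). The best known exception is optimal stopping (Tsitsiklis & Van Roy, 1999). Lagoudakis and Parr (2002) extended that exception to the *opt-out game*, in which two players decide simultaneously whether to leave a Markov chain.

Many practical problems are only slightly more general. A mine can be opened, closed or abandoned as prices move (Brennan & Schwartz, 1985). A buffer can be filled or drained as traffic varies. Such problems are commonly solved with one regression for each operating mode (Carmona & Ludkovski, 2008). It is natural to ask which of them share the stability of stopping problems.

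Earlier convergence results for control restrict the architecture. Gordon (1995) identified architectures that are stable for every problem. Melo, Meyn and Ribeiro (2008), Chen et al. (2022), and Lee and Lim (2026) give sufficient conditions that tie the basis functions to the dynamics. We leave the basis functions arbitrary and look for conditions on the game that are both necessary and sufficient. To our knowledge, none were previously known.

This paper gives three answers. First, approximation over the whole state space is stable exactly when the effects of the two players cancel on average (Theorem 3.1). Second, for games with modes, the Euclidean non-expansion argument used for opt-out games is essentially the only source of stability at long horizons (Theorem 5.3). This leads to an explicit classification, which contains new stable games with any number of modes (Theorem 6.1). Third, at a fixed discount factor the Euclidean argument is not sharp, and we find the exact threshold (Theorem 7.2).

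## 2 Markov Games

A zero-sum Markov game has finitely many states and actions. In state $s$ the agent chooses $a$ and the opponent chooses $o$. The agent receives $R(s,a,o)$ from the opponent, and the next state is drawn from the vector $p(s,a,o)$. We write $\operatorname{val}$ for the minimax value of a matrix indexed by $(a,o)$, and $\mathbf 1$ for the vector of ones.

**Lemma 2.1** *Let $f(u)=\operatorname{val}[R(a,o)+p(a,o)\cdot u]$. For any $u$ and $v$ there is a vector $p$ in the convex hull of the $p(a,o)$ with $f(u)-f(v)=p\cdot(u-v)$.*

The value of a matrix is monotone in its entries and commutes with adding a constant. Hence $f(u)-f(v)$ lies between the least and the greatest of the numbers $p(a,o)\cdot(u-v)$, which proves the lemma. The same observation underlies Theorem 5.2 of Lagoudakis and Parr (2002).

Let $\mathcal T$ be a dynamic programming operator with fixed point $V^*$, and let $\Pi$ project onto a linear architecture. *Projected value iteration* is the iteration of $\Pi\mathcal T$. We use the following standard consequence of the Pythagorean theorem (Tsitsiklis & Van Roy, 1999).

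**Lemma 2.2** *Suppose that, for some inner product, $\Pi$ is orthogonal and $\mathcal T$ is a contraction with rate $\alpha<1$. Then projected value iteration converges to the unique fixed point $\widehat V$ of $\Pi\mathcal T$, and*

$$\|\widehat V-V^*\|\le\frac{1}{\sqrt{1-\alpha^2}}\,\|\Pi V^*-V^*\|.$$

## 3 Approximation over the Whole State Space

Fix a game and a strictly positive distribution $\rho$ on its states. Expectations, inner products and projections in this section are weighted by $\rho$. Define

$$(FV)(s)=\operatorname{val}[R(s,a,o)+p(s,a,o)\cdot V],\qquad \mathcal TV=r+\gamma FV,$$

where $r$ is an additional reward that depends only on the state, and $\gamma\in(0,1)$. The map $F$ is monotone and satisfies $F(V+c\mathbf 1)=FV+c\mathbf 1$. We call the game *conservative* if $E[FV-V]$ does not depend on $V$.

**Theorem 3.1** *If the game is conservative, Lemma 2.2 applies with $\alpha=\gamma$ for every $r$, every $\gamma$ and every linear architecture. Otherwise there are $r$, $\gamma$ and an architecture of dimension at most two that contains $V^*$, for which $\Pi\mathcal T$ has a fixed point other than $V^*$.*

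**Proof:** The first part is a classical argument for maps that preserve order and integrals (Brezis & Strauss, 1973; Crandall & Tartar, 1980). Fix $V_0$, $V_1$ and $t\ge0$, and put $h=(V_1-V_0-t\mathbf 1)_+$. Since $V_1\le V_0+h+t\mathbf 1$,

$$FV_1-FV_0-t\mathbf 1\le F(V_0+h)-FV_0 .$$

The right side is nonnegative and has mean $Eh$. Thus $E(FV_1-FV_0-t\mathbf 1)_+\le E(V_1-V_0-t\mathbf 1)_+$. Integrate over $t\ge0$, and add the same inequality with $V_0$ and $V_1$ exchanged. This gives $\|FV_1-FV_0\|\le\|V_1-V_0\|$.

For the second part, choose $V_0$ and $V_1$ so that $g=(FV_1-V_1)-(FV_0-V_0)$ has positive mean. Then $z=V_1-V_0$ is not constant. Set

$$\phi=z+c\mathbf 1,\qquad t=\frac{\langle g,\phi\rangle}{\|\phi\|^2},\qquad \delta=g-t\phi ,$$

so that $\delta\perp\phi$. For large $c$ we have $t>0$. Moreover,

$$\|\phi\|^2\,E\delta=Eg\cdot\operatorname{Var}z-E\phi\cdot\operatorname{Cov}(g,z)$$

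vanishes for at most one $c$. Fix $c$ with $t>0$ and $E\delta\ne0$.

We can now choose $c'$ so that $V^*=V_0+c'\mathbf 1$ is orthogonal to $\delta$. Put $\gamma=1/(1+t)$ and $r=V^*-\gamma FV^*$. Then $V^*$ is the fixed point of $\mathcal T$, and

$$\mathcal T(V^*+\phi)-(V^*+\phi)=\gamma(g+\phi)-\phi=\gamma\delta .$$

This residual is orthogonal to the span of $V^*$ and $\phi$. For that architecture, $V^*+\phi$ is a second fixed point of $\Pi\mathcal T$. $\blacksquare$

The theorem separates games from Markov decision processes (MDPs). In an MDP every coordinate of $F$ is convex. If their weighted sum is affine, each of them is affine, so all actions in a state have the same transition probabilities. A conservative MDP is therefore uncontrolled.

With two players, convex and concave terms can cancel. Suppose two partners own $k$ assets between them. The state $x$ of an uncontrolled chain names one asset and a price $c$, and the partner who lacks that asset may buy it from the other. Let $u_0$ and $u_1$ be the agent's continuation values without and with the asset, the other holdings being fixed. The two backed-up values sum to

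$$\max(u_0,u_1-c)+\min(u_1,u_0+c)=u_0+u_1 .$$

The game is thus conservative when $x$ is stationary and the $2^k$ ownership patterns have equal weight. It has the same error bound as an uncontrolled chain, for any basis functions of prices and ownership.

## 4 Approximation in Switching Games

Conservation requires matched payments. We now allow arbitrary rewards and ask what the transition structure alone can guarantee.

A *switching game* has states $(x,i)$. The component $x$ follows an uncontrolled finite chain $P$, irreducible and aperiodic, with stationary distribution $\rho$. The *mode* $i\in\{1,\dots,m\}$ is controlled.

The *rules* specify a finite set $\mathcal P_i$ of substochastic vectors in $\mathbb R^m$ for each mode. Missing probability ends the game. An *instance* of the rules specifies:

- the chain and a discount factor $\gamma<1$;
- a reward $R(x,i,a,o)$ and a mode transition $p(x,i,a,o)\in\mathcal P_i$ for each state and action pair;
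- linearly independent basis functions $\phi_1,\dots,\phi_d$ of $x$.

An instance may also have *idle* chain states, at which the mode stays fixed. With one mode this model is the opt-out game.

Let $F_x(u)_i=\operatorname{val}[R(x,i,a,o)+p(x,i,a,o)\cdot u]$. The continuation values $U^*(x)\in\mathbb R^m$ are the fixed point of

$$(\mathcal TU)(x)=\gamma\sum_{x'}P(x,x')\,F_{x'}(U(x')).$$

Let $\mathcal A$ consist of the identity and all matrices whose $i$th row lies in $\mathcal P_i$ for every $i$. By Lemma 2.1,

$$(\mathcal TU-\mathcal TU')(x)=\gamma\sum_{x'}P(x,x')\,A(x')\,(U-U')(x') \tag{1}$$

for some matrices $A(x')$ in the convex hull of $\mathcal A$.

The architecture is $U(x)=W\phi(x)$, with one row of weights for each mode. The operator $\Pi$ applies the $\rho$-weighted projection to each coordinate. The corresponding temporal difference (TD) update is

$$W\leftarrow W+\eta_t\big(\gamma F_{x_{t+1}}(W\phi(x_{t+1}))-W\phi(x_t)\big)\phi(x_t)^{\mathsf T},$$

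where the step sizes are deterministic and nonincreasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. We call an instance *stable* if $\Pi\mathcal T$ has a unique fixed point $\widehat U$, and both projected value iteration and TD converge to it from every start, the latter almost surely.

For a positive semidefinite matrix $G$, write $|u|_G^2=u^{\mathsf T}Gu$ and $\langle U,U'\rangle_G=E_\rho[U^{\mathsf T}GU']$. We omit the subscript when $G=I$. Since $\Pi$ treats all coordinates alike, it is orthogonal for every $G$.

We use a standard theorem of stochastic approximation (Benveniste, Métivier & Priouret, 1990; see Tsitsiklis & Van Roy, 1999). Consider Lipschitz updates driven by a finite irreducible aperiodic chain, with the step sizes above. They converge almost surely to $\widehat w$ if their stationary mean $h$ satisfies $\langle w-\widehat w,h(w)\rangle\le-c|w-\widehat w|^2$ for some inner product and some $c>0$. Taking the inner product $\operatorname{tr}(W^{\mathsf T}GW')$ with $G\succ0$, we see that TD converges to a fixed point $\widehat U$ whenever

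$$\langle U-U',\mathcal TU-\mathcal TU'\rangle_G\le(1-c)\,\|U-U'\|_G^2\quad\text{for all }U,U'. \tag{2}$$

The reach of the Euclidean argument is measured by

$$\kappa=\inf_{G\succ0}\ \max_{A\in\mathcal A}\ \max_{u\ne0}\frac{|Au|_G}{|u|_G}\ \ge 1 .$$

**Lemma 4.1** *If $\gamma\kappa<1$, every instance is stable.*

Indeed, Eq. (1), Jensen's inequality and stationarity make $\mathcal T$ a contraction in $\|\cdot\|_G$ for a suitable $G$. Lemma 2.2 and Eq. (2) then apply.

## 5 Unstable Approximation

All instabilities can be traced to one moment identity. A *witness* consists of a finite chain with a positive invariant distribution, not necessarily irreducible, matrices $A(x)\in\mathcal A$, and a nonzero function $\xi(x)\in\mathbb R^m$ with mean zero, such that

$$E\big[A(x')\xi(x')\,\xi(x)^{\mathsf T}\big]=\mu\,E\big[\xi(x)\xi(x)^{\mathsf T}\big] \tag{3}$$

for a stationary transition $x\to x'$. We call $\mu$ its *gain*, and write $\mu^*$ for the supremum of all gains.

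We say that the rules *fail* at $\gamma$ if there are two instances with this discount factor, zero rewards and at most $m$ basis functions, such that:

- in the first, projected value iteration and the mean dynamics of TD have exponentially growing solutions;
- in the second, $\Pi\mathcal T$ fixes an entire line.

In both instances $U^*=0$ is represented exactly. The second shows that solving the projected equation directly, as least-squares policy iteration attempts to do, does not restore an error bound.

**Lemma 5.1** *If a witness has gain $\mu$ and $\gamma\mu>1$, the rules fail at $\gamma$.*

**Proof:** Modify the chain to restart from its invariant distribution with probability $\epsilon>0$. It becomes irreducible and aperiodic. Since $E\xi=0$, the gain becomes $(1-\epsilon)\mu$.

Let $F_x(u)=A(x)u$, and let the basis functions be an orthonormal basis for the span of the coordinates of $\xi$. Eq. (3) says that $\Pi\mathcal T\xi=\gamma(1-\epsilon)\mu\,\xi$. The mean dynamics of TD are $\dot U=\Pi\mathcal TU-U$. A small $\epsilon$ gives the first instance, and $\gamma(1-\epsilon)\mu=1$ gives the second. $\blacksquare$

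These instances force the players' moves only for simplicity. If the agent may choose any other permitted transition at unit cost, $\mathcal T$ is unchanged near zero. The true solution is then still unstable in the first instance and not isolated in the second.

**Theorem 5.2** *For any rules, $1/\mu^*$ is the critical discount factor. Below it, projected value iteration converges to a unique fixed point in every instance. Above it, the rules fail.*

**Proof:** The second claim is Lemma 5.1. For the first, fix an instance. Let $\mathcal M$ be the finite set of linear maps $U\mapsto\Pi P(AU)$ on the architecture, where $A(x)\in\mathcal A$ for each $x$.

We use the joint spectral radius theorem (Rota & Strang, 1960; Berger & Wang, 1992). If every product of $n$ members of $\mathcal M$ has spectral radius at most $\nu^n$, for all $n$, then for each $\nu'>\nu$ there is a norm in which all members have operator norm at most $\nu'$. By Eq. (1), it suffices to verify the hypothesis with $\nu=\mu^*$.

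Let $z^n\neq0$ be an eigenvalue of $M_1\cdots M_n$, where $M_t$ uses the matrices $A_t(x)$. There are nonzero complex functions $\xi_t$ in the architecture, indexed modulo $n$, with $M_t\xi_{t+1}=z\xi_t$. For $N\ge3$, let $\zeta$ be a random $N$th root of unity with mean $\cos(\pi/N)\,\bar z/|z|$. This is possible because that point lies in the polygon spanned by the roots.

Consider the chain $(x,t,\omega)\to(x',t+1,\omega\zeta)$, where $t$ is uniform, $\omega$ is a uniform $N$th root of unity, and $\zeta$ is drawn afresh at each step. Attach to $(x,t,\omega)$ the matrix $A_{t-1}(x)$ and the vector $\operatorname{Re}(\omega\xi_t(x))$. For fixed $t$ and $\omega$ this vector function lies in the architecture, so $\Pi$ may be inserted on the left of Eq. (3). We obtain a witness of gain $|z|\cos(\pi/N)$. Letting $N$ grow gives $|z|\le\mu^*$. $\blacksquare$

For products of matrices alone, a common Euclidean norm is sufficient for stability but not necessary (Blondel, Nesterov & Theys, 2005). All our matrices, for example, are non-expansions in the maximum norm. Once projections are interleaved with them, the Euclidean condition becomes necessary.

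**Theorem 5.3** *If $\kappa=1$, every instance is stable at every discount factor. If $\kappa>1$, the rules fail at all $\gamma$ sufficiently close to one.*

The proof lets the game expand a function and then uses many small projections to restore its shape. That repeated projections can steer a vector with almost no loss is familiar from quantum measurement (Aharonov & Vardi, 1980). Shamma (1994) proves a necessity theorem of a similar kind in robust control.

**Proof:** The first claim is Lemma 4.1. For the second, fix $1<\lambda<\kappa$. Consider the compact convex hull of the matrices

$$Auu^{\mathsf T}A^{\mathsf T}-\lambda^2uu^{\mathsf T},\qquad A\in\mathcal A,\ |u|=1 .$$

If it missed the positive semidefinite cone, strict separation would give $G\succeq0$ with $|Au|_G<\lambda|u|_G$ for all such $A$ and $u$. This forces $G\succ0$ and contradicts $\lambda<\kappa$. Hence there is a finitely supported random pair $(A,u)$ for which $y=Au/\lambda$ satisfies

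$$Y:=E[yy^{\mathsf T}]\ \succeq\ S:=E[uu^{\mathsf T}]\ne0 .$$

Multiplying $u$ by an independent random sign makes $u$ and $y$ centered.

Let $Y^+$ be the pseudoinverse of $Y$. From $S\preceq Y$ we get $YY^+S=S$ and $SY^+S\preceq S$. Let $\zeta$ be independent, centered, finitely supported noise with covariance $S-SY^+S$. Then $z=SY^+y+\zeta$ satisfies

$$E[zz^{\mathsf T}]=E[yz^{\mathsf T}]=S .$$

Let $\omega$ consist of $(A,u,\zeta)$ and an independent copy $(A',u',\zeta')$, and let $\bar\omega$ exchange the two. Our chain has states $(\omega,l)$ with $0\le l\le n$. It moves from $(\omega,l)$ to $(\omega,l-1)$ when $l\ge1$, and from $(\omega,0)$ to $(\bar\omega,n)$. The law of $\omega$, with $l$ uniform, is invariant. State $(\omega,n)$ carries the matrix $A'$, and all other states are idle. With $\theta=\pi/(2n)$, define

$$\xi(\omega,l)=\cos(l\theta)\,z+\sin(l\theta)\,u' .$$

For each $l$ this vector is centered and has second moment $S$. Conditional on $l$, the left side of Eq. (3) is $\cos(\theta)S$ for $l\ge1$, and $E[Auz^{\mathsf T}]=\lambda S$ for $l=0$. We therefore have a witness of gain

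$$\frac{\lambda+n\cos\theta}{n+1}.$$

This exceeds one for large $n$, because $n(1-\cos\theta)\le\pi^2/(8n)$. Lemma 5.1 completes the proof. $\blacksquare$

## 6 The Stable Games

In most switching problems, staying in the current mode is permitted. We say that the rules *allow waiting* if the unit vector $e_i$ belongs to $\mathcal P_i$ for every $i$. For such rules the condition $\kappa=1$ can be solved explicitly.

Draw an edge $i\to j$ when some $p\in\mathcal P_i$ has $p_j>0$, and call the strongly connected components *classes*. A class $C$ is *speed controlled* if there are weights $\pi_i>0$ and a substochastic matrix $K$ on $C$, with zero diagonal and $\pi_iK_{ij}=\pi_jK_{ji}$, such that

$$p|_C=(1-\tau)\,e_i+\tau K_i\qquad\text{for all }i\in C,\ p\in\mathcal P_i. \tag{4}$$

Here $K_i$ is row $i$ of $K$, and $\tau\in[0,1]$ may depend on $i$ and $p$. The players decide how likely the reversible chain $K$ is to take a step, but not where in $C$ it goes. A class with one mode always qualifies, with $K=0$.

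**Theorem 6.1** *Suppose the rules allow waiting. If every class is speed controlled, every instance is stable and*

$$\|\widehat U-U^*\|\le\frac{B}{(1-\gamma)^{m-1/2}}\,\|\Pi U^*-U^*\|,$$

*where $B$ depends only on the rules. Otherwise the rules fail at all $\gamma$ sufficiently close to one.*

**Proof:** Write $A_C$ for the diagonal block of $A$ on a class $C$. Suppose first that $C$ is speed controlled, and set $L=\operatorname{diag}(\pi)(I-K)$. This matrix is symmetric, and

$$|u|_L^2=\frac12\sum_{i,j}\pi_iK_{ij}(u_i-u_j)^2+\sum_i\pi_i\Big(1-\sum_jK_{ij}\Big)u_i^2\ \le\ 2\sum_i\pi_iu_i^2 .$$

Put $z=(I-K)u$. By Eq. (4), $A_Cu=u-y$ with $y_i=\tau_iz_i$. As in the energy argument for relaxation methods (Ostrowski, 1954),

$$|A_Cu|_L^2=|u|_L^2-2\sum_i\pi_i\tau_iz_i^2+|y|_L^2\ \le\ |u|_L^2-2\sum_i\pi_i\tau_i(1-\tau_i)z_i^2\ \le\ |u|_L^2. \tag{5}$$

Since $C$ is connected, $L$ is positive definite unless $K$ is stochastic. In that case its null space consists of the constants, which every $A_C$ fixes.

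Order the classes topologically and split off these null spaces. In a suitable basis, all members of $\mathcal A$ become block triangular, with at most $m$ diagonal blocks, each a Euclidean non-expansion. Rescale successive blocks by powers of $\epsilon\le1$ to shrink the off-diagonal blocks. In the resulting Euclidean norm every $A$ has norm at most $1+c\epsilon$, for a constant $c\ge1$. This norm is equivalent to the standard one with distortion $O(\epsilon^{-(m-1)})$.

Thus $\kappa=1$. With $\epsilon=(1-\gamma)/(2c)$, the operator $\mathcal T$ contracts at rate at most $(1+\gamma)/2$, and Lemma 2.2 gives the bound.

For the converse, by Theorem 5.3 it suffices to show that $\kappa=1$ makes each class $C$ with $|C|\ge2$ speed controlled. Let $D$ be the set of modes from which $C$ can be reached. The subspaces $\mathbb R^{D}$ and $\mathbb R^{D\setminus C}$ are invariant under $\mathcal A$, and $A$ acts on their quotient as $A_C$. Euclidean norms pass to invariant subspaces and quotients without increasing operator norms. Normalizing the resulting matrices to have trace one and taking a limit, we obtain a nonzero $G\succeq0$ on $\mathbb R^C$ with

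$$A_C^{\mathsf T}GA_C\preceq G\qquad\text{for all }A\in\mathcal A.$$

Take $i\in C$ and $p\in\mathcal P_i$ with $p\ne e_i$. Let $v=(e_i-p)|_C$, so $v_i>0$. If mode $i$ uses $p$ while the others wait, then $A_C=I-e_iv^{\mathsf T}$. Therefore

$$2\,(v\cdot u)\,(Ge_i\cdot u)\ \ge\ G_{ii}(v\cdot u)^2\ \ge\ 0\qquad\text{for all }u .$$

A product of two linear forms is nonnegative only if they are proportional. Hence $Ge_i$ is a nonnegative multiple of every such $v$.

If $Ge_i\neq0$ and $i\to j$ is an edge within $C$ with $j\ne i$, it follows that $G_{ij}<0$, and so $Ge_j\ne0$. By connectivity no column of $G$ vanishes. Define $\pi_i=G_{ii}$, $K_{ii}=0$ and $K_{ij}=-G_{ij}/G_{ii}$. Then $K_{ij}=p_j/(1-p_i)$ for $j\neq i$ and every $p\ne e_i$ in $\mathcal P_i$. Thus $K$ is substochastic and Eq. (4) holds with $\tau=1-p_i$. The symmetry of $G$ gives reversibility. $\blacksquare$

When the modes form a single speed-controlled class, Eq. (5) and the Pythagorean theorem give

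$$\|\widehat U-U^*\|_L\le\frac1{\sqrt{1-\gamma^2}}\,\|\Pi U^*-U^*\|_L .$$

This is the constant for the opt-out game, regardless of the number of modes. The seminorm is the Dirichlet form of $K$, which Ollivier (2018) used to study TD on uncontrolled reversible chains.

Theorem 6.1 settles the following cases, for one player or two. Waiting is allowed in each.

| Rules | Always stable? |
|---|---|
| Opt-out, or any finite sequence of irreversible decisions | Yes |
| Switching between open and closed | Yes |
| Choosing the variance of a symmetric nearest-neighbor walk | Yes |
| Switching between open and closed, with an option to abandon | No |
| A buffer with three or more levels, with inflow and outflow controlled separately | No |

The fourth row shows that an opt-out option, harmless by itself, can destroy the stability of another game.

## 7 The Critical Discount Factor

We now fix $m\ge2$ and suppose that all transitions are stochastic. Termination can be represented by one extra absorbing mode. Define

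$$\kappa_m=\sqrt{\frac{2\lfloor m^2/4\rfloor}{m}},\qquad \mu_m=\frac{1+\kappa_m}{2}.$$

For $u\in\mathbb R^m$, let $\bar u$ be the average of its coordinates, and put

$$u^\circ=u-\bar u\mathbf 1,\qquad \operatorname{sp}(u)=\frac{\max_iu_i-\min_iu_i}{\sqrt2}.$$

Note that $\operatorname{sp}(u)\le|u^\circ|$. For a function $U$, let $\operatorname{sp}(U)$ be the root mean square of $\operatorname{sp}(U(x))$ under $\rho$. This seminorm ignores only errors common to all modes, which do not affect decisions.

**Lemma 7.1** *For all functions $Y$ and $Z$,*

$$\operatorname{sp}(Y)\,\langle Y^\circ,Z\rangle\le\mu_m\operatorname{sp}(Z)\,\|Y^\circ\|^2 .$$

*In particular, $\operatorname{sp}(\Pi Z)\le\mu_m\operatorname{sp}(Z)$.*

**Proof:** Let $y$ be a nonconstant vector. Let $J=\{i:y_i^\circ>0\}$, and let $g$ be the centered indicator of $J$. For any vector $z$,

$$y^\circ\cdot z\le\sqrt2\,\operatorname{sp}(z)\sum_{i\in J}y^\circ_i=\sqrt2\,\operatorname{sp}(z)\,(g\cdot y^\circ).$$

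Let $q=(e_i-e_j)/\sqrt2$, where $y_i$ is a largest coordinate and $y_j$ a smallest. Then $q\cdot y^\circ=\operatorname{sp}(y)$ and $q\cdot g=1/\sqrt2$. Also $|g|^2=|J|(m-|J|)/m\le\kappa_m^2/2$. Splitting $g$ and $y^\circ$ into components along and orthogonal to $q$ gives

$$y^\circ\cdot z\le\operatorname{sp}(z)\Big(\operatorname{sp}(y)+\sigma\sqrt{|y^\circ|^2-\operatorname{sp}(y)^2}\Big),\qquad\sigma=\sqrt{\kappa_m^2-1}.$$

This also holds for constant $y$. Put $s=\operatorname{sp}(Y)$ and $t=(\|Y^\circ\|^2-s^2)^{1/2}$. Taking expectations and applying Cauchy–Schwarz gives $\langle Y^\circ,Z\rangle\le\operatorname{sp}(Z)(s+\sigma t)$.

The quadratic form $s(s+\sigma t)$ has largest eigenvalue $(1+\sqrt{1+\sigma^2})/2=\mu_m$, which proves the first claim. For the second, take $Y=\Pi Z$, so that $\langle Y^\circ,Z\rangle=\|Y^\circ\|^2$. $\blacksquare$

**Theorem 7.2** *If $\gamma<1/\mu_m$, every instance with $m$ modes is stable, and*

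$$\operatorname{sp}(\widehat U-U^*)\le\frac{\operatorname{sp}(\Pi U^*-U^*)}{1-\gamma\mu_m}.$$

*If $\gamma>1/\mu_m$, the rules that permit every deterministic switch fail at $\gamma$.*

**Proof:** Let $D=U-U'$ and $\Delta=\mathcal TU-\mathcal TU'$. A stochastic matrix keeps every coordinate between the smallest and largest coordinates of its input. Eq. (1) therefore gives

$$\operatorname{sp}(\Delta)\le\gamma\operatorname{sp}(D),\qquad\|\bar\Delta\|\le\gamma\|\bar D\|+\sqrt2\,\operatorname{sp}(D). \tag{6}$$

By Lemma 7.1, $\operatorname{sp}(\Pi\Delta)\le\gamma\mu_m\operatorname{sp}(D)$. If $\gamma\mu_m<1$, then $\Pi\mathcal T$ is a contraction in the norm $\operatorname{sp}(D)+\epsilon\|\bar D\|$ for small $\epsilon>0$. The error bound follows from

$$\widehat U-U^*=\Pi(\mathcal T\widehat U-\mathcal TU^*)+(\Pi U^*-U^*).$$

For TD, Lemma 7.1 with $Y=D$ and $Z=\Delta$ gives $\langle D^\circ,\Delta\rangle\le\gamma\mu_m\|D^\circ\|^2$. Define $G$ by $|u|_G^2=|u^\circ|^2+\epsilon\bar u^2$. Then

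$$\langle D,\Delta-D\rangle_G\le-(1-\gamma\mu_m)\|D^\circ\|^2-\epsilon(1-\gamma)\|\bar D\|^2+\sqrt2\,\epsilon\,\|\bar D\|\,\|D^\circ\| .$$

The right side is negative definite for small $\epsilon$, so Eq. (2) holds.

It remains to exhibit a witness of gain $\mu_m$. Let $J=\{1,\dots,\lfloor m/2\rfloor\}$, with centered indicator $g$. Let $A$ send the modes in $J$ to mode $1$ and all other modes to mode $m$. Put

$$q=\frac{e_1-e_m}{\sqrt2},\qquad u=q+\frac g{|g|}.$$

We have $u\cdot\mathbf 1=0$, $(Au)^\circ=\sqrt2\,(q\cdot u)g$, $\sqrt2|g|=\kappa_m$ and $q\cdot g/|g|=1/\kappa_m$. Hence

$$\frac{u\cdot Au}{|u|^2}=\frac{\kappa_m(1+1/\kappa_m)^2}{2(1+1/\kappa_m)}=\mu_m .$$

Let $x$ consist of a uniform permutation matrix $\Sigma$ and an independent sign, and let the chain stay where it is. Set $\xi(x)=\pm\Sigma u$ and $A(x)=\Sigma A\Sigma^{-1}$. Both expectations in Eq. (3) commute with all permutations and annihilate $\mathbf 1$. They are therefore multiples of $I-\mathbf 1\mathbf 1^{\mathsf T}/m$, and their traces have ratio $\mu_m$. Lemma 5.1 applies. $\blacksquare$

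For $m\ge3$, no Euclidean contraction argument reaches this threshold. Modulo constants, averaging over permutations shows that the standard norm is the best Euclidean norm for these rules. In it, the matrix $A$ above has norm $\kappa_m$.

| Modes | 2 | 3 | 4 | 8 | 50 |
|---|---|---|---|---|---|
| Critical discount $1/\mu_m$ | 1 | 0.928 | 0.828 | 0.667 | 0.333 |
| Euclidean limit $1/\kappa_m$ | 1 | 0.866 | 0.707 | 0.500 | 0.200 |

The same constant determines how much lookahead restores stability at larger discount factors.

**Corollary 7.3** *Iteration of $\Pi\mathcal T^n$ converges in every instance with $m$ modes if $\gamma^n\mu_m<1$. It can diverge if $\gamma^n\mu_m>1$.*

For convergence, apply Eq. (6) $n$ times before using Lemma 7.1. For divergence, use the last witness with a small restart probability $\epsilon$. There $A(x)^2=A(x)$ and $A\xi$ has mean zero, so $\Pi\mathcal T^n\xi=\gamma^n(1-\epsilon)^n\mu_m\xi$.

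## 8 Conclusions and Future Work

We have determined how far the stability of the opt-out game extends in two settings. Over the whole state space it extends exactly to conservative games. With separate weights for each mode and the option to wait, it extends exactly to speed control of reversible chains, linked by irreversible decisions. Unrestricted switching is stable below an explicit discount factor and can diverge above it.

Our negative results concern least-squares projection with fixed sampling weights and worst-case basis functions. They do not rule out other algorithms or particular architectures. Two questions remain. The first is whether TD and projected value iteration share a critical discount factor for all rules, as they do in Theorem 7.2. The second is whether every conservative game can be approximated by combining buy-out steps with chance moves.
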